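# Sharp Worst-Case Moment Thresholds for Matrix-Free Observers of Linear Time-Varying Systems via the Natural Power Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which moments of the estimation error can be kept bounded when a linear time-varying system is accessible only through $r+1$ evaluations of its current model per time step. The systems are uniformly detectable, and the singular values of their transition matrices grow at most at given exponential rates $\lambda_1\ge\lambda_2\ge\cdots$. We find an explicit exponent $\Lambda(p)$, equal to $\lambda_r+\lambda_{r+1}$ for $p=2$. If $\Lambda(p)<0$, a randomly restarted natural power method gives a rank-$r$ observer with bounded $p$-th moment, without a spectral gap or slow variation. If $\Lambda(p)>0$ and the dimension and constants of the class are large enough, every estimator with this budget has an exponentially growing $p$-th moment on some system of the class. This holds for randomized, nonlinear and adaptive estimators, even with unlimited memory and any fixed number of adjoint products per step. The same threshold governs output feedback for fully actuated systems.

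## 1. Introduction

Low-rank filters for large systems propagate a few vectors through the model in place of a covariance matrix. The basic recursion is the natural power method (NPM) of Hua et al. (1999),

$$U[k+1]=A[k]U[k]\big(U[k]^\top A[k]^\top A[k]U[k]\big)^{-1/2},\qquad U[k]\in\mathrm{St}(r,n).\tag{1}$$

Tsuzuki and Ohki (2025) analyzed (1) for a constant non-symmetric matrix and used it in a low-rank observer-based controller for a linear time-varying (LTV) example. Their design worked for wide spectral gaps and failed for a narrow one, and they left the time-varying theory open. The underlying question is what can be guaranteed, by any method, when only $r$ directions can be propagated.

The usual rule takes $r$ equal to the number of unstable modes. This paper shows that the rule can fail in mean square for every algorithm, and replaces it with a sharp one. Consider uniformly detectable systems whose $t$-step transition matrices have $i$-th singular value at most $Me^{\lambda_it}$. For an integer $1\le p\le r+1$, the relevant quantity is

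$$\Lambda(p)=\lambda_{r+1}+\lambda_r+\dots+\lambda_{r+2-p}.\tag{2}$$

The definition for all real $p>0$ is given in (4).

- If $\Lambda(p)<0$, the NPM with random restarts keeps the $p$-th moment of the error bounded on all such systems (Theorem 5).
- If $\Lambda(p)>0$, then for suitable $n$ and $M$ no estimator can do so with $r+1$ evaluations of the current model per step, even with any fixed number of adjoint products (Theorem 9).

The second statement is the main contribution. It covers ensemble filters with $r+1$ members and an arbitrary analysis step. It also implies that, when $\lambda_1>0$, power-law error tails are unavoidable in the worst case. Both statements concern the whole class of systems, and the borderline $\Lambda(p)=0$ is not decided.

Section 2 reviews earlier results. Section 3 proves the two bounds. Section 4 applies them to output feedback, and Section 5 concludes.

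#### Notation

$\mathrm{St}(r,n):=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r\}$ is the Stiefel manifold. Norms are Euclidean or induced, $\sigma_i[X]$ is the $i$-th largest singular value, and $\operatorname{ran}X$ is the range. We write $\Phi_A[k,t]:=A[k+t-1]\cdots A[k]$, with $\Phi_A[k,0]:=I$. A Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries. All choices of bases are made measurably. The letter $c$ denotes positive constants that may change from line to line.

## 2. Previous Work

For time-invariant systems, Tsuzuki and Ohki (2024) related boundedness of a low-rank Kalman–Bucy filter to the number of unstable eigenvalues. In data assimilation, the corresponding number is that of the nonnegative Lyapunov exponents (Trevisan and Palatella, 2011; Bocquet et al., 2017). Grudzien et al. (2018) showed that weakly stable modes left outside the filter can carry large errors.

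For LTV systems, Frank and Zhuk (2018) constructed an observer under Lyapunov regularity. Ohki (2026) studied subspace tracking under a spectral gap and structured variation. The closest sufficient condition is the following one.

**Proposition 1** (Tranninger et al., 2022, Theorem 4.3). *Consider $\dot x=A(t)x$, $y=C(t)x$ with bounded continuous coefficients. Let $q_1(t),\dots,q_n(t)$ be the columns of the orthogonal QR factor of a fundamental solution. Let $r$ be the least integer such that $q_i^\top Aq_i$ has a negative upper Bohl exponent for all $i>r$. If the system restricted to $q_1,\dots,q_r$ is uniformly completely observable, then an $r\times r$ Riccati equation yields a uniformly exponentially stable observer.*

Proposition 1 presupposes that the computed frame leaves a uniformly stable complement. We ask how reliably such a frame can be obtained.

Several ideas used below come from other work. Random starts and oversampling are standard in subspace iteration (Halko et al., 2011; Gu, 2015), and sharp static analyses appear in Wang and Townsend (2026) and Epperly and Webber (2026). Our observer combines a random start with a reduced Riccati equation as in Proposition 1, and its Riccati estimate is classical (Anderson and Moore, 1981). Rotation invariance and reduction to Krylov spaces are established tools for query lower bounds on a single matrix (Simchowitz et al., 2018; Chewi et al., 2023).

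Moment-dependent thresholds are known for control over noisy channels (Sahai and Mitter, 2006), and heavy tails are known for particular ensemble filters (Bishop and Del Moral, 2020). We know of no earlier result that identifies the threshold (2) for general $p$ or proves it for all estimators.

## 3. Moment Analysis for the NPM and for Arbitrary Estimators

### 3.1 Problem Setting

Consider

$$x[k+1]=f_k(x[k])+w[k],\qquad f_k(z):=A[k]z+b[k],\qquad y[k]=C[k]x[k]+v[k],\tag{3}$$

where $x[k]\in\mathbb R^n$. The initial state and the sequences $A,b,C$ are deterministic, and the input $b$ is arbitrary.

Fix $r\ge1$ and real numbers $\lambda_1\ge\dots\ge\lambda_{r+1}$. For $n>r$ and $M\ge1$, let $\mathcal S(n,M)$ be the class of systems satisfying the following for all $k,t\ge0$.

- **(A1)** $\sigma_i[\Phi_A[k,t]]\le Me^{\lambda_it}$ for $i=1,\dots,r+1$.
- **(A2)** $\|C[k]\|\le M$, and some gain sequence with $\|K[k]\|\le M$ gives $\|\Phi_{A-KC}[k,t]\|\le Me^{-t/M}$.

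Condition (A2) is uniform detectability. The gain $K$ is not given to the estimator.

**Definition 2.** At time $k$, an *$(r,s)$-estimator* receives $C[k]$ and $y[k]$ and announces $\hat x[k]$. It then makes, in any order, $r+1$ evaluations of $f_k$ and at most $s$ products of $A[k]^\top$ with a vector. Each estimate and query is a measurable function of a random seed and of everything received so far. It has no other access to $A$ or $b$.

The $r+1$ evaluations correspond to one nominal state and $r$ perturbations. Put $e[k]:=x[k]-\hat x[k]$. The noise is independent of the seed, and $\bar w_p:=\sup_k\mathbb E(\|w[k]\|+\|v[k]\|)^p$.

For $p>0$, define

$$J_j:=\sum_{i=j}^{r+1}(\lambda_j-\lambda_i),\qquad \Lambda(p):=\max_{1\le j\le r+1}\,(p\lambda_j-J_j).\tag{4}$$

Replacing $j$ by $j-1$ changes $p\lambda_j-J_j$ by $(p-r-2+j)(\lambda_{j-1}-\lambda_j)$. For an integer $p\le r+1$, the maximum is therefore attained at $j=r+2-p$, which gives (2). Informally, $e^{-J_jt}$ is the probability of missing, for $t$ steps, a direction that grows at rate $\lambda_j$.

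### 3.2 Upper Bound by the Restarted NPM

Fix a period $\tau$. At the start of every step $k\equiv0\pmod\tau$, draw a new Gaussian $\Omega\in\mathbb R^{n\times r}$ and reset $U[k]:=\Omega(\Omega^\top\Omega)^{-1/2}$ and $P[k]:=I_r$.

At every step, compute $U[k+1]$ from (1). If $A[k]U[k]$ is rank deficient, take any element of $\mathrm{St}(r,n)$ whose range contains $\operatorname{ran}A[k]U[k]$. With $A_U:=U[k+1]^\top A[k]U[k]$ and $C_U:=C[k]U[k]$, set

$$\begin{aligned}
L[k]&=A_UP[k]C_U^\top(I+C_UP[k]C_U^\top)^{-1},\\
P[k+1]&=(A_U-L[k]C_U)P[k](A_U-L[k]C_U)^\top+L[k]L[k]^\top+I_r,
\end{aligned}\tag{5}$$

$$\hat x[k+1]=f_k(\hat x[k])+U[k+1]L[k](y[k]-C[k]\hat x[k]),\qquad \hat x[0]=0.\tag{6}$$

The columns of $A[k]U[k]$ are differences $f_k(\hat x[k]+u)-f_k(\hat x[k])$, so this is an $(r,0)$-estimator. We first bound what a random subspace misses.

**Lemma 3.** *Let $\Phi\in\mathbb R^{n\times n}$ satisfy $\sigma_i[\Phi]\le s_i:=Me^{\lambda_it}$ for $i\le r+1$. Let $\Omega\in\mathbb R^{n\times r}$ be Gaussian, and let $\Pi$ be an orthogonal projector with $\Pi\Phi\Omega=0$. Then*

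$$\mathbb E\|\Pi\Phi\|^p\le c(1+t)e^{\Lambda(p)t},$$

*where $c$ is independent of $t$ and $\Phi$.*

*Proof.* Set $s_i:=s_{r+1}$ for $i>r+1$. For $\theta>0$, put $\epsilon_i:=\min\{1,s_i/\theta\}$. By rotation invariance, we may assume that $\Phi$ is diagonal with entries $\sigma_i[\Phi]$.

If $\|\Pi\Phi\|>\theta$, some unit vector $z\in\operatorname{ran}\Pi$ has $\|\Phi z\|>\theta$. The unit vector $u:=\Phi z/\|\Phi z\|$ satisfies $\Omega^\top u=0$ and $\sum_iu_i^2\theta^2/s_i^2\le1$. Hence $|u_i|\le\epsilon_i$ and $\sum_iu_i^2/\epsilon_i^2\le2$.

Choose $l$ with $|u_l|\ge n^{-1/2}$, so that $\epsilon_l\ge n^{-1/2}$. The rows $\omega_i$ of $\Omega$ satisfy $\omega_l=-\sum_{i\ne l}(u_i/u_l)\omega_i$. Thus $\omega_l$ lies in the image of the ball of radius $\sqrt{2n}$ under the matrix with columns $\epsilon_i\omega_i$, $i\ne l$.

Let $\Omega_{-l}$ be $\Omega$ without its $l$-th row. The volume of this image is at most $c\|\Omega_{-l}\|^r$ times the product of the $r$ largest $\epsilon_i$ with $i\ne l$. That product is at most $\sqrt n\prod_{i\le r+1}\epsilon_i$. The row $\omega_l$ is independent of $\Omega_{-l}$ and has a bounded density. Summing over $l$ gives

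$$\mathbb P\{\|\Pi\Phi\|>\theta\}\le c\prod_{i=1}^{r+1}\min\{1,s_i/\theta\}.$$

Since $\|\Pi\Phi\|\le s_1$,

$$\mathbb E\|\Pi\Phi\|^p\le s_{r+1}^p+c\int_{s_{r+1}}^{s_1}\Big(\theta^p\prod_{i=1}^{r+1}\min\{1,s_i/\theta\}\Big)\frac{d\theta}{\theta}.$$

The expression in parentheses is a monomial between consecutive $s_j$, and equals $M^pe^{(p\lambda_j-J_j)t}$ at $\theta=s_j$. Finally, $\log(s_1/s_{r+1})=(\lambda_1-\lambda_{r+1})t$. ∎

**Lemma 4.** *For a system in $\mathcal S(n,M)$, let $\mathcal T$ be the transition matrix of the error of (6) over one period. The gains $L[k]$ are bounded by a constant depending only on $M$, and*

$$\mathbb E\|\mathcal T\|^p\le c(1+\tau)^{p+2}\exp\big(\tau\max\{\Lambda(p),-p\alpha\}\big).$$

*Here $\alpha>0$ depends only on $M$, and $c$ is independent of $\tau$ and of the system.*

*Proof.* Take the period to be $0,\dots,\tau$, with $U[\tau]$ and $P[\tau]$ denoting the values before the next reset. Recursion (5) is the Kalman predictor for

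$$\zeta[k+1]=A_U\zeta[k]+w'[k],\qquad y'[k]=C_U\zeta[k]+v'[k],$$

where $\zeta[0]$ and all $w'[k],v'[k]$ are independent Gaussian vectors.

Because $A[k]U[k]=U[k+1]A_U$, the process $U[k]\zeta[k]$ has system matrix $A[k]$, output matrix $C[k]$ and process noise $U[k+1]w'[k]$. Predict it with the gain $K$ of (A2) and multiply by $U[k]^\top$. Optimality of the Kalman predictor gives

$$I_r\le P[k]\le\bar PI_r,\qquad \bar P:=M^2(1+M^2)/(1-e^{-2/M}).$$

Put $A_{\rm cl}[k]:=A_U-L[k]C_U$ and $e^{-2\alpha}:=1-1/\bar P$. By (5), $\|L[k]\|^2\le\bar P$ and $A_{\rm cl}P[k]A_{\rm cl}^\top\le e^{-2\alpha}P[k+1]$. Therefore $\|\Phi_{A_{\rm cl}}[k,t]\|\le\bar P^{1/2}e^{-\alpha t}$ within the period.

Let $\mathcal T[k]$ be the error transition matrix from $0$ to $k$, and let $\Pi[k]:=I-U[k]U[k]^\top$. We have $\Pi[k+1]U[k+1]=0$ and $\Pi[k+1]A[k]=\Pi[k+1]A[k]\Pi[k]$. Induction then gives

$$\Delta[k]:=\Pi[k]\mathcal T[k]=\Pi[k]\Phi_A[0,k],\qquad \Delta[k]\Omega=0.$$

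The other component, $S[k]:=U[k]^\top\mathcal T[k]$, satisfies

$$S[k+1]=A_{\rm cl}[k]S[k]+(U[k+1]^\top A[k]-L[k]C[k])\Delta[k].$$

As $\|S[0]\|=\|\Delta[0]\|=1$, it follows that $\|\mathcal T\|\le c\sum_{k=0}^\tau e^{-\alpha(\tau-k)}\|\Delta[k]\|$. Apply Lemma 3 and the inequality $(\sum_{k=0}^\tau a_k)^p\le(1+\tau)^p\sum_ka_k^p$. ∎

These lemmas give the upper bound.

**Theorem 5.** *Let $n>r$, $M\ge1$ and $p>0$. If $\Lambda(p)<0$, then for every sufficiently large $\tau$ there is $c$ such that the observer (6) satisfies, on every system in $\mathcal S(n,M)$,*

$$\mathbb E\|e[k]\|^p\le c\big(2^{-k/\tau}\|x[0]\|^p+\bar w_p\big),\qquad k\ge0.\tag{7}$$

*If $\Lambda(p)\ge0$ and $\varepsilon>0$, then for sufficiently large $\tau$ the bound holds with right-hand side $ce^{(\Lambda(p)+\varepsilon)k}(\|x[0]\|^p+\bar w_p)$.*

*Proof.* For $k\equiv0\pmod\tau$, the matrix $\mathcal T$ of the next period is independent of $e[k]$. All one-step error matrices and gains are deterministically bounded. Hence

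$$\mathbb E\|e[k+\tau]\|^p\le2^p\,\mathbb E\|\mathcal T\|^p\,\mathbb E\|e[k]\|^p+c\bar w_p.$$

By Lemma 4, for large $\tau$ the factor $2^p\mathbb E\|\mathcal T\|^p$ is at most $1/2$ in the first case and at most $e^{(\Lambda(p)+\varepsilon)\tau}$ in the second. Iterate, and use the one-step bounds between resets. ∎

### 3.3 Lower Bound for Arbitrary Estimators

An estimator might try to beat (4) by testing its subspace, discarding poor directions, or using adjoints to find better ones. We construct a random system on which none of this helps. With probability about $e^{-J_j}$ per step, some linear functional vanishes on every direction the estimator can use, while its value on the error grows by about $e^{\lambda_j}$.

Fix $s\ge0$, $j\in\{1,\dots,r+1\}$ and $\varepsilon>0$, and set

$$\nu:=s+2r+3,\qquad q:=(r+1)(r+2\nu).$$

We will choose a period $\tau\ge2$, then a large integer $m$, and then a large number $\kappa$. Congruences are modulo $\tau$. The symbol $o(1)$ refers to $m\to\infty$ with $\tau$ fixed, uniformly in the estimator and in the past.

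**The random system.** Split $z\in\mathbb R^m$ into four groups $(z^{(1)},z^{(2)},z^{(3)},z^{(4)})$. The first three have sizes $1$, $r$ and $q+2r+2$. Let $D:=\operatorname{diag}(d_1,\dots,d_m)$, where

$$d_i:=e^{\min\{\lambda_i,\lambda_j\}-\varepsilon}\quad(i\le r+1),\qquad d_i:=\min\{d_{r+1},1/2\}\quad(i>r+1).$$

Put $a:=d_1=e^{\lambda_j-\varepsilon}$. Then $\prod_{i=2}^{r+1}(d_i/a)=e^{-J_j}$.

Define unipotent upper triangular matrices $N[k]$, using new Gaussian $G,g,Y$ in each period:

- for $k\equiv0$, $N[k]$ adds $Gz^{(4)}$ to $z^{(3)}$;
- for $k\equiv1$, $N[k]$ simultaneously adds $g^\top z^{(23)}$ to $z^{(1)}$ and $Yz^{(3)}$ to $z^{(2)}$, where $z^{(23)}:=(z^{(2)},z^{(3)})$;
- otherwise, $N[k]=I_m$.

Let $n:=m+q$. Take Gaussian $\Xi[k]\in\mathbb R^{m\times q}$ and Haar-distributed orthogonal $Q[k]\in\mathbb R^{n\times n}$, with all random matrices independent. Put

$$H[k]:=DN[k],\qquad R[k]:=[\,I_m,\ \kappa\Xi[k]\,],\qquad E:=[\,I_m,\ 0\,]^\top,\qquad \hat A[k]:=EH[k]R[k].$$

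The system is noise-free, with

$$A[k]:=Q[k+1]\hat A[k]Q[k]^\top,\qquad C:=[\,I_{r+1},\ 0\,],\qquad x[0]:=Q[0](1,0,\dots,0)^\top.\tag{8}$$

The rotations hide the coordinates. The large factor $\kappa$ makes every newly obtained direction, including those obtained from adjoints, act like a random one.

**Lemma 6.** *There is $M$ such that (8) belongs to $\mathcal S(n,M)$ whenever, for all $k$,*

$$\|N[k]\|\le m,\qquad \|\Xi[k]\|\le m,\qquad \sigma_{r+1}[CQ[k]C^\top]\ge1/m\ \text{ if }k\equiv1.\tag{9}$$

*Proof.* Since $R[k]E=I_m$, we have $\Phi_{\hat A}[k,t]=E\Phi_H[k,t]R[k]$ for $t\ge1$. Expand $\Phi_H$ in the factors $N-I$. These are strictly upper triangular with respect to the four groups, so a nonzero term contains at most three of them. By triangularity, rows $i,\dots,n$ of $\Phi_{\hat A}[k,t]$ therefore have norm at most $c(1+t)^3d_i^t$ for $i\le r+2$. This norm bounds the $i$-th singular value, and $d_i\le e^{\lambda_i-\varepsilon}$ for $i\le r+1$. Thus (A1) holds.

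Take $K[k]:=A[k]Q[k]C^\top(CQ[k]C^\top)^{-1}$ for $k\equiv1$, and $K[k]:=0$ otherwise. The matrix $Q[k+1]^\top(A[k]-K[k]C)Q[k]$ is bounded and block upper triangular, with a leading block of size $r+1$. The leading block vanishes once per period. The trailing block is that of $\hat A[k]$, whose $t$-step products have norm at most $c(1+t)^32^{-t}$. This proves (A2). ∎

**The inputs.** Fix an $(r,s)$-estimator, and let $z_0,\dots,z_r$ be its evaluation points at time $k$, in order. For now, let the input depend on the first of them:

$$b[k]:=\bar z[k+1]-A[k]z_0.\tag{10}$$

Here $\bar z[0]:=0$, and the vectors $\bar z[k+1]\sim\mathcal N(0,\varsigma_k^2I_n)$ are independent of one another, of the matrices and of the seed. Then $f_k(z)=\bar z[k+1]+A[k](z-z_0)$. The proof of Theorem 9 chooses the scales $\varsigma_k$ and removes the dependence on the queries.

The next lemma describes the directions available to the estimator. It uses auxiliary Gaussian matrices $\Upsilon[k]\in\mathbb R^{n\times\nu}$. Let $\Upsilon^\downarrow$ denote the last $q$ rows. Call $\Upsilon$ *well conditioned* if $\|\Upsilon\|\le m$ and $\sigma_\nu[\Upsilon^\downarrow]\ge1/m$.

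**Lemma 7.** *For every large $m$ there is $\kappa$, independent of the estimator and of the $\varsigma_k$, such that the experiment (8), (10) can be generated along a filtration $(\mathcal F_k)$ with the following properties.*

1. *The seed, $\Upsilon[k]$, a vector $\xi[k]\in\mathbb R^m$ and a subspace $W[k]\subset\mathbb R^m$ of dimension at most $r$ are $\mathcal F_k$-measurable. Initially, $\xi[0]=(1,0,\dots,0)^\top$ and $W[0]=\{0\}$.*
2. *The matrices $N[k]$, $\Xi[k]$ and $\Upsilon[k+1]$ are independent of each other and of $\mathcal F_k$. They are $\mathcal F_{k+1}$-measurable, as are $Q[k]$, $\bar z[k+1]$ and a further matrix $\Xi'[k]$.*
3. *Put $\mathcal K:=W[k]+\operatorname{ran}\Xi'[k]$. Call step $k$ regular if (9) holds at $k$, $\Upsilon[k+1]$ is well conditioned, $\|\Xi'[k]-\Xi[k]\|\le1/m$, and*
$$W[k+1]\subset H[k]\mathcal K,\qquad \xi[k+1]\in H[k](\xi[k]+\mathcal K),\qquad R[k]Q[k]^\top e[k]\in\xi[k]+\mathcal K.\tag{11}$$
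*If $k_0\equiv0$ and $\Upsilon[k_0]$ is well conditioned, then, given $\mathcal F_{k_0}$, all steps $k_0,\dots,k_0+\tau-1$ are regular with probability $1-o(1)$.*

*Proof.* **Sampling on demand.** Suppose that a Haar matrix $Q$ has been determined on a subspace $X$. For a unit vector $z\perp QX$, the vector $Q^\top z$ is conditionally uniform on the unit sphere of $X^\perp$. The analogous statement holds for $Qh$ with $h\perp X$. After either query, the undetermined part of $Q$ is again Haar distributed.

We may therefore sample each $Q[k]$ only where it is needed. A new value of $Q[k]^\top$ is generated by projecting the next unused column of $\Upsilon[k]$ onto $X^\perp$ and normalizing. This enlarges $X$ by that column. New values of $Q[k]$ use other independent randomness.

We maintain $x[k]=\bar z[k]+Q[k]E\xi[k]$. At step $k$, draw $N[k]$, $\Xi[k]$, $\Upsilon[k+1]$ and $\bar z[k+1]$. Sample $Q[k]^\top C^\top$, which determines $y[k]$. As the estimator proceeds, sample

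$$\hat h:=Q[k]^\top(\hat x[k]-\bar z[k]),\qquad h_0:=Q[k]^\top(z_0-\bar z[k]),\qquad h_i:=Q[k]^\top(z_i-z_0)\quad(1\le i\le r).$$

Answer $z_0$ by $\bar z[k+1]$, and answer $z_i$ by $\bar z[k+1]+Q[k+1]\hat Ah_i$. Answer an adjoint query by applying $Q[k+1]^\top$, $\hat A^\top$ and $Q[k]$ in turn. At the end of the step, sample the rest of $Q[k]$. Over steps $k-1$ and $k$, the matrix $Q[k]^\top$ is applied to at most $\nu$ vectors, so $\Upsilon[k]$ has enough columns.

Let $\mathcal F_k$ contain the seed, $\Upsilon[0]$ and everything drawn before step $k$. Dropping the index $k$ from the matrices, we have

$$\xi[k+1]=H(\xi[k]-Rh_0),\qquad RQ[k]^\top e[k]=\xi[k]-R\hat h.$$

Set $W[k+1]:=HR\operatorname{span}\{h_1,\dots,h_r\}$.

**The available directions.** Let $X$ and $X'$ be the subspaces on which $Q[k]$ and $Q[k+1]$ are determined during the queries of step $k$. Always $X'\subset EW[k+1]+\operatorname{ran}\Upsilon[k+1]$, so the step starts with $X\subset EW[k]+\operatorname{ran}\Upsilon[k]$.

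Apart from columns of the matrices $\Upsilon$, each of the last $r$ evaluations adds a vector of $\hat AX$ to $X'$. Each adjoint query adds a vector of $\hat A^\top X'$ to $X$. By induction on the evaluations,

$$X\subset\sum_{l=0}^r(\hat A^\top\hat A)^l\big(EW[k]+\operatorname{ran}\Upsilon[k]+\operatorname{ran}\hat A^\top\Upsilon[k+1]\big).$$

Put $T:=H^\top H$ and $\Sigma:=\kappa^{-2}RR^\top=\Xi\Xi^\top+\kappa^{-2}I$, so that $R\hat A^\top\hat A=\kappa^2\Sigma TR$. Independently of $\Xi$, choose $Z\in\mathrm{St}(r+\nu,m)$ whose range contains $TW[k]+\operatorname{ran}H^\top E^\top\Upsilon[k+1]$. Then $RX\subset W[k]+\operatorname{ran}\Psi$, where

$$\Psi:=[\Psi_0,\ \Sigma T\Psi_0,\ \dots,\ (\Sigma T)^r\Psi_0],\qquad \Psi_0:=[\,\Sigma Z,\ \kappa^{-1}R\Upsilon[k]\,].$$

As $\kappa\to\infty$, we have $\Psi\to\Xi\Theta$ uniformly for bounded data. Here $\Theta$ is the $q\times q$ matrix

$$\Theta:=[\Theta_0,\ \Gamma\Theta_0,\ \dots,\ \Gamma^r\Theta_0],\qquad \Theta_0:=[\,\Xi^\top Z,\ \Upsilon^\downarrow[k]\,],\qquad \Gamma:=\Xi^\top T\Xi.$$

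If $\Theta$ is invertible, put $\Xi':=\Psi\Theta^{-1}$. Then (11) holds, because $\hat h,h_0,\dots,h_r\in X$. Otherwise put $\Xi':=\Xi$.

**Invertibility of $\Theta$.** Fix $T>0$, $Z$ and a full-rank $\Upsilon^\downarrow$. We show that the polynomial $\Xi\mapsto\det\Theta$ is nonzero.

Choose $Y_0\in\mathbb R^{q\times(r+\nu)}$ so that $[Y_0,\Upsilon^\downarrow]$ has rank $r+2\nu$. Extend an orthonormal basis of its range to a basis of $\mathbb R^q$. In this basis, let $\Gamma_0>0$ be block tridiagonal, with diagonal blocks $3I_{r+2\nu}$ and adjacent blocks $I_{r+2\nu}$. The images of that range under $I,\Gamma_0,\dots,\Gamma_0^r$ span $\mathbb R^q$.

For large $m$, there is $Z'$ with $Z'^\top TZ'=I_q$ and $Z'^\top Z=Z'^\top TZ=0$. For small $t>0$, the matrix

$$\Xi=tZY_0^\top+Z'\big(\Gamma_0-t^2Y_0Z^\top TZY_0^\top\big)^{1/2}$$

gives $\Gamma=\Gamma_0$ and $\Theta_0=[tY_0,\Upsilon^\downarrow]$. Hence $\det\Theta\ne0$ for this $\Xi$, and therefore for almost every $\Xi$.

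**Choice of $\kappa$.** Fix $m$. When $\|N\|\le m$ and $\Upsilon[k]$ is well conditioned, $(T,Z,\Upsilon^\downarrow[k])$ lies in a compact set of parameters of the kind just considered. Therefore $\mathbb P_\Xi\{|\det\Theta|\le\delta\}\to0$ uniformly as $\delta\to0$. Indeed, otherwise dominated convergence along a convergent sequence of parameters would give a contradiction.

Choose $\delta$ so that this probability is at most $1/m$. Then choose $\kappa$ so that $\|\Xi'-\Xi\|\le1/m$ whenever, in addition, $\|\Xi\|\le m$ and $|\det\Theta|>\delta$.

The conditions on the Gaussian matrices hold with probability $1-o(1)$. So does the last condition in (9), since $Q[k_0+1]$ is Haar given $\mathcal F_{k_0}$ and $\sqrt n\,CQ[k_0+1]C^\top$ converges in law to a Gaussian matrix. A union bound over the period finishes the proof. ∎

Call an $\mathcal F_k$-measurable vector $\ell\in\mathbb R^m$ a *certificate at time $k$* if

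$$\ell^{(1)}=1,\qquad \ell\perp W[k],\qquad \ell^\top\xi[k]\ge a^k.$$

Call it *normalized* if also $\ell^{(3)}=0$ and $\|\ell\|\le\sqrt{r+2}$. The vector $\xi[0]$ is a normalized certificate at time $0$.

**Lemma 8.** *There is $c_2\in(0,1]$, independent of $\tau$, for which the following holds for all large $m$, with a constant $c_3>0$ independent of the estimator. Suppose that $k_0\equiv0$, that $\Upsilon[k_0]$ is well conditioned, and that a normalized certificate at $k_0$ is given. Then, with conditional probability at least*

$$\pi_0:=\tfrac14c_2e^{-J_j\tau},$$

*all steps $k$ of the period are regular and satisfy $\|e[k]\|\ge c_3a^k$, and there is a normalized certificate at $k_0+\tau$.*

*Proof.* At each regular step we seek a vector $\ell'$ with

$$\ell'^{(1)}=1,\qquad N^\top\ell'\perp\mathcal K,\qquad \ell'^\top N\xi[k]\ge a^k.\tag{12}$$

By (11), $aD^{-1}\ell'$ is then a certificate at time $k+1$, and

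$$\|e[k]\|\ge a^k/(\|N\|\,\|R\|\,\|\ell'\|).\tag{13}$$

**Step $k_0$: removing the fourth group.** Let $\ell$ be the given certificate, and put $\mathcal H:=W[k_0]+\mathbb R\xi[k_0]$. Since $\dim\mathcal H\le r+1$, there is $V_3\in\mathrm{St}(q+r+1,q+2r+2)$ with $V_3^\top z^{(3)}=0$ for all $z\in\mathcal H$. Let $V_4$ have $r+1$ orthonormal columns whose span contains $z^{(4)}$ for all $z\in\mathcal H$.

Try $\ell'=(1,\ell^{(2)},V_3\gamma,0)$. The functional $\ell'^\top N$ agrees with $\ell^\top$ on $\mathcal H$ and annihilates $\Xi'$ provided that

$$\gamma^\top V_3^\top\Big[\,GV_4,\ \frac{\Xi'^{(3)}+G\Xi'^{(4)}}{\sqrt m}\Big]=\Big[\,\ell^{(4)\top}V_4,\ -\frac{\Xi'^{(1)}+\ell^{(2)\top}\Xi'^{(2)}}{\sqrt m}\Big].$$

This is a square linear system of the fixed size $q+r+1$. Up to an error tending to zero in probability, its matrix is $V_3^\top G[V_4,\Xi^{(4)}/\sqrt m]$. The last factor is independent of $G$, and its Gram matrix tends to $I$ in probability. The system matrix therefore converges in law to a Gaussian matrix. The right-hand side has norm at most $\sqrt{r+2}+1$ with probability $1-o(1)$.

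Thus, with probability at least $1/2-o(1)$, the step is regular, (12) holds, and the next certificate is $(1,\eta,0)$ with $\|\eta\|\le c_1$. Here $\eta$ comprises the second and third groups, and $c_1$ is independent of $\tau$ and $m$.

**Step $k=k_0+1$: the rare event.** Let $V$ have $r$ orthonormal columns whose span contains $z^{(23)}$ for all $z\in W[k]$. Put $S:=[I_r,Y]$ and

$$\mathcal B:=\{\mu\in\mathbb R^r\mid |\mu_i|\le(d_{i+1}/a)^\tau\},\qquad
\mathcal D:=\{\delta\mid V^\top\delta=0,\ \|\delta\|\le1,\ \delta^\top\xi[k]^{(23)}\ge0\}.$$

The box $\mathcal B$ has volume $2^re^{-J_j\tau}$. The set $\mathcal D$ contains half of the unit ball of $\ker V^\top$. Consider the event

$$\|Y\|\le1,\qquad g=\eta-S^\top\mu+\delta\quad\text{for some }(\mu,\delta)\in\mathcal B\times\mathcal D.\tag{14}$$

The map $(\mu,\delta)\mapsto g$ has Jacobian $|\det SV|$. Its image lies in the ball of radius $c_1+\sqrt{2r}+1$, where the density of $g$ is bounded below.

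Moreover, $Y\mapsto\det SV$ is a nonzero polynomial, because the row spaces of the matrices $[I_r,Y]$ are dense among $r$-dimensional subspaces. So $\mathbb E\big[|\det SV|\,\mathbf 1_{\{\|Y\|\le1\}}\big]$ is positive and continuous in $V$, and has a positive minimum. Hence, given $\mathcal F_k$, the event (14) has probability at least $c_2e^{-J_j\tau}$, with $c_2\in(0,1]$ independent of $\tau$ and $m$.

On this event, $\ell_0:=(1,\eta+\delta,0)$ is a certificate, in the sense that it satisfies the three defining conditions. It depends only on $\mathcal F_k$ and $N[k]$, and

$$\ell_0=N^\top(1,\mu,0,0).\tag{15}$$

**Correcting for $\Xi'$.** Let $\Pi$ be the orthogonal projector onto the vectors that are supported in the fourth group and orthogonal to $W[k]+\mathbb R\xi[k]$. Put

$$\beta:=-\Pi\Xi'(\Xi'^\top\Pi\Xi')^{-1}\Xi'^\top\ell_0.$$

Then $\ell_0+\beta$ annihilates $\Xi'$ and agrees with $\ell_0$ on $W[k]+\mathbb R\xi[k]$. Also $N^\top\beta=\beta$, so $\ell':=N^{-\top}\ell_0+\beta$ satisfies (12).

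The pair $(\ell_0,\Pi)$ is independent of $\Xi$, and the corank of $\Pi$ is bounded independently of $m$. Hence $\|\Xi^\top\ell_0\|/\|\ell_0\|$ has a $\chi_q$ distribution, and $\sigma_q[\Pi\Xi]\ge\sqrt m/2$ with probability $1-o(1)$. Since $\|\Xi'-\Xi\|\le1/m$, the vector $\beta$ is well defined and satisfies $\|\beta\|\le m^{-1/4}\|\ell_0\|$, except with probability $o(1)$.

**The remaining steps.** Here $N=I$. Apply the same correction with $\ell_0$ equal to the current certificate. By (15), at time $k_0+1+t$ with $1\le t\le\tau-1$, the second group has entries $(a/d_{i+1})^t\mu_i\in[-1,1]$. The third group is zero, and the fourth has norm $o(1)$ because $\tau$ is fixed. For large $m$, the certificate at $k_0+\tau$ is therefore normalized.

All vectors $\ell'$ are bounded, so (9) and (13) give $c_3$. The total probability is at least $\frac12c_2e^{-J_j\tau}-o(1)$, which exceeds $\pi_0$ for large $m$. ∎

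We can now prove the main result.

**Theorem 9.** *Let $s\ge0$, $j\in\{1,\dots,r+1\}$ and $\varepsilon>0$. There are $n$, $M$ and $c>0$ with the following property. For every $(r,s)$-estimator, some noise-free system in $\mathcal S(n,M)$, with $r+1$ outputs and $\|x[0]\|=1$, satisfies*

$$\mathbb P\big\{\|e[k]\|\ge ce^{(\lambda_j-\varepsilon)k}\big\}\ge ce^{-(J_j+\varepsilon)k}\qquad\text{for all }k\ge0.\tag{16}$$

One deterministic system serves for all $k$, and the probability is over the estimator's seed alone. For the maximizing index in (4), inequality (16) gives

$$\mathbb E\|e[k]\|^p\ge c^{p+1}e^{(\Lambda(p)-(p+1)\varepsilon)k}.$$

When $\Lambda(p)>0$, this also matches the divergence rate in Theorem 5.

*Proof.* Choose $\tau\ge2$ with $c_2/4\ge e^{-\varepsilon\tau/2}$. Then choose $m$, $\kappa$ and $M$ by Lemmas 6–8. Let $\mathbb P_1$ be the law of the experiment (8), (10).

Define a second law $\tilde{\mathbb P}$ as follows. Condition $\Upsilon[0]$ to be well conditioned, which has probability at least $1/2$ for large $m$. Then draw each period conditionally on the past and on the event of Lemma 8. The Ionescu–Tulcea theorem gives a law on infinite trajectories, and

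$$\tilde{\mathbb P}\le\pi_0^{-2-k/\tau}\,\mathbb P_1\quad\text{on }\mathcal F_k.\tag{17}$$

Almost surely under $\tilde{\mathbb P}$, the system belongs to $\mathcal S(n,M)$ and every event $\mathcal E_k:=\{\|e[k]\|\ge c_3a^k\}$ occurs.

Let $\mathbb P_0$ be the law in which (10) is replaced by independent inputs $b[k]\sim\mathcal N(0,\varsigma_k^2I)$. Under $\mathbb P_0$, the system is independent of the seed. Under $\mathbb P_1$, given $x[0]$, all matrices, the seed and the earlier inputs, $b[k]$ has law $\mathcal N(-A[k]z_0,\varsigma_k^2I)$. Let $\varrho_k$ be the ratio of this density to the centered one, evaluated at $b[k]$. It is $\mathcal F_{k+2}$-measurable.

The $\mathbb P_1$-law of $A[k]z_0$ depends only on the earlier scales. Hence $\varrho_k\to1$ in $\mathbb P_1$-probability as $\varsigma_k\to\infty$. By (17), we can choose $\varsigma_0,\varsigma_1,\dots$ successively so that $\tilde{\mathbb P}\{\log\varrho_k>2^{-k}\}\le2^{-k-3}$. With $\tilde{\mathbb P}$-probability at least $3/4$, all products $\varrho_0\cdots\varrho_{k-1}$ are then at most $e^2$.

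For a fixed system, let $\psi_k$ be the probability of $\mathcal E_k$ over the seed. It is a function of $x[0]$ and of $A[t],b[t]$ for $t<k$, so it is $\mathcal F_{k+1}$-measurable. Put $\theta_k:=ce^{-(J_j+\varepsilon)k}$. By Fubini's theorem, $\mathbb P_0(\mathcal E_k\cap\{\psi_k<\theta_k\})\le\theta_k$. Passing to $\mathbb P_1$ and then using (17) gives

$$\tilde{\mathbb P}\{\psi_k<\theta_k,\ \varrho_0\cdots\varrho_{k-1}\le e^2\}\le e^2\pi_0^{-3-k/\tau}\theta_k\le e^2\pi_0^{-3}c\,e^{-\varepsilon k/2}.$$

Choose $c\le c_3$ so that these bounds sum to at most $1/4$. With $\tilde{\mathbb P}$-probability at least $1/2$, the system lies in $\mathcal S(n,M)$ and has $\psi_k\ge\theta_k$ for every $k$. Any such realization satisfies (16). ∎

### 3.4 The Threshold and the Tail Exponent

Say that the $p$-th moment is *attainable with budget $(r,s)$* if, for all $n$ and $M$, some $(r,s)$-estimator has $\sup_k\mathbb E\|e[k]\|^p<\infty$ on every system in $\mathcal S(n,M)$ whenever $\bar w_p<\infty$.

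**Corollary 10.** *Let $s\ge0$.*

1. *The $p$-th moment is attainable if $\Lambda(p)<0$ and is not attainable if $\Lambda(p)>0$. For the mean square, the criterion is the sign of $\lambda_r+\lambda_{r+1}$.*
2. *Suppose that $\lambda_1>0>\lambda_{r+1}$, and put*
$$p^*:=\min_{j:\ \lambda_j>0}\ \sum_{i=j+1}^{r+1}\Big(1-\frac{\lambda_i}{\lambda_j}\Big).$$
*For $p<p^*$, $\bar w_p<\infty$ and large $\tau$, the observer (6) has $\sup_k\mathbb P\{\|e[k]\|\ge\theta\}=O(\theta^{-p})$. For $p>p^*$, there are $n,M,c$ such that every $(r,s)$-estimator has $\sup_k\mathbb P\{\|e[k]\|\ge\theta\}\ge c\theta^{-p}$ for all $\theta\ge1$ on some noise-free system in $\mathcal S(n,M)$.*
3. *If $\lambda_1>0$, there are $n,M$ such that every deterministic $(r,s)$-estimator diverges exponentially on some system in $\mathcal S(n,M)$.*

*Proof.* Part 1 follows from Theorems 5 and 9. In Part 2, $\Lambda(p)<0$ is equivalent to $p<p^*$, so the upper bound follows from Markov's inequality. For the lower bound, take the minimizing $j$ and choose $\varepsilon<\lambda_j$ with $(J_j+\varepsilon)/(\lambda_j-\varepsilon)\le p$. Apply (16) at the first $k$ with $ce^{(\lambda_j-\varepsilon)k}\ge\theta$. For Part 3, take $j=1$ and $\varepsilon<\lambda_1$. Without randomness, the positive probability in (16) equals one. ∎

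As an example, let $\lambda_1=\log3$ and $\lambda_i=\log(1/2)$ for $i\ge2$. There is one unstable mode and a wide gap, and $p^*=r\log6/\log3\approx1.63\,r$. Rank one attains the first moment, but no estimator with that budget attains the mean square. The mean square requires $r=2$, and the fourth moment requires $r=3$.

**Remark 11.** The large inputs $b[k]$ serve only to prevent the nominal evaluation from revealing an extra direction. If the error of an estimator does not depend on $b$, as for (6), one may take $b=0$ in Theorem 9. If $b[k]$ is disclosed separately, the estimator gains the free evaluation $f_k(0)$, and Theorem 9 applies with $r+1$ in place of $r$.

## 4. Applications to Control Problems

### 4.1 Output Feedback for Fully Actuated Systems

Consider

$$x[k+1]=A[k]x[k]+B[k]u[k]+w[k],\qquad y[k]=C[k]x[k]+v[k],\tag{18}$$

under (A1) and (A2), first with $B[k]=I_n$. An *$(r,s)$-controller* receives $C[k]$ and $y[k]$, makes $r$ products with $A[k]$ and at most $s$ with $A[k]^\top$, and chooses $u[k]$. It may be randomized, nonlinear and adaptive, as in Definition 2.

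**Proposition 12.** *Let $B[k]=I_n$. If $\Lambda(p)<0$ and $\tau$ is large, the $(r,0)$-controller $u[k]=-U[k+1]L[k]y[k]$ makes $x[k]$ satisfy the bound (7). If $\Lambda(p)>0$, then for every $s$ there are $n,M$ such that each $(r,s)$-controller has exponentially growing $\mathbb E\|x[k]\|^p$ on some noise-free system satisfying (A1) and (A2).*

*Proof.* The first closed loop coincides with the error equation of (6).

Conversely, given a controller, define an estimator for (3) by $\hat x[0]=0$ and $\hat x[k+1]=f_k(\hat x[k])-u[k]$. Feed the controller $y[k]-C[k]\hat x[k]$, and compute its forward products as differences of $f_k$ about $\hat x[k]$. This is an $(r,s)$-estimator. Without noise, its error satisfies $e[k+1]=A[k]e[k]+u[k]$ and the controller observes $C[k]e[k]$. The error is thus the closed-loop state, and Theorem 9 applies. ∎

### 4.2 Reduced Rank Controller Synthesis with Preview

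Now let $\|B[k]\|\le M$. Assume uniform stabilizability: some gain with $\|K'[k]\|\le M$ gives $\|\Phi_{A-BK'}[k,t]\|\le Me^{-t/M}$. Assume also that $A$ and $B$ are available one period ahead.

At each $k_0\equiv0\pmod\tau$, run (1) and (5) from an independent Gaussian start on the pairs

$$(A[k]^\top,B[k]^\top),\qquad k=k_0+\tau-1,\ \dots,\ k_0,$$

in this reversed order. Let $F[k]^\top$ be the gain $UL$ produced when the pair with index $k$ is processed. Apply $u[k]=-F[k]\hat x[k]$, where $\hat x$ is given by (6) with $b[k]=B[k]u[k]$. Both gains have rank at most $r$.

**Proposition 13.** *Under (A1), (A2) and the assumptions of this subsection, let $\Lambda(p)<0$. For sufficiently large $\tau$,*

$$\mathbb E\|x[k]\|^p\le c\big((1+k)2^{-k/\tau}\|x[0]\|^p+\bar w_p\big).$$

*Proof.* Reversal and transposition preserve (A1) within a period and turn stabilizability into (A2). The one-period transition matrix $\mathcal T'$ of $A-BF$ is the transpose of the error transition matrix of the reversed system. By Lemma 4, $F$ is bounded and $2^p\mathbb E\|\mathcal T'\|^p\le1/2$ for large $\tau$.

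The error $e$ does not depend on $u$ and satisfies (7). Moreover, $x[k+1]=(A-BF)x[k]+BFe[k]+w[k]$, and $\mathcal T'$ is independent of $x[k_0]$. Therefore

$$\mathbb E\|x[k_0+\tau]\|^p\le\tfrac12\mathbb E\|x[k_0]\|^p+c\big(2^{-k_0/\tau}\|x[0]\|^p+\bar w_p\big).$$

Iteration proves the claim. ∎

**Remark 14.** Tsuzuki and Ohki (2025) run the NPM for $A[k]^\top$ forward in time. Without slow variation, some preview is needed, as a sign-flip example shows (compare Minasyan et al., 2022). Let

$$x_1[k+1]=2(x_1[k]+\chi_kx_2[k]),\qquad x_2[k+1]=u[k],\qquad \chi_k=\pm1.$$

The feedback $u[k]=-2\chi_{k+1}(x_1[k]+\chi_kx_2[k])$ is deadbeat. For independent fair signs, however, every controller without preview has $\mathbb E|x_1[k]|\ge2^k|x_1[0]|$.

## 5. Conclusion

For uniformly detectable LTV systems with prescribed bounds on singular-value growth, the sign of $\Lambda(p)$, when nonzero, decides whether $r+1$ evaluations of the current model can bound the $p$-th error moment in all dimensions. The restarted NPM reaches this threshold. Adaptivity, unlimited memory and a fixed number of adjoint products do not move it.

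The hard systems vary quickly and are strongly non-normal, and their dimension has not been optimized. It remains to determine the threshold in a fixed small dimension and for estimators that may revisit earlier models, and to settle the case $\Lambda(p)=0$.
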